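\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Short proofs of the regret bounds\\ for Block Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Block Markov Decision Process (BMDP), a few latent states govern the transitions between $n$ observable contexts.
Van Vuren, Sloothaak, Wolf, and Sanders identified $\sqrt T+n$ as the optimal order of the regret after $T$ steps on a class of clusterable BMDPs, up to logarithms.
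We give short, self-contained proofs of their upper and lower bounds, both in a slightly stronger form.
Two lines of their pseudocode must be corrected: we show that the upper bound is false if either is left as printed.

The proof of the upper bound has three steps.
Conditioning on the latent path reduces the noise in the transition counts to a Gaussian matrix with independent entries.
A deterministic contraction then gives exact clustering.
Finally, one telescoping identity in the learned model bounds the regret by the exploration bonuses, with no correction term.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

An agent in an unstructured environment with $n$ states can suffer regret of order $\sqrt{nT}$.
In a BMDP, the $n$ contexts fall into $S$ unknown blocks, and all contexts in a block have the same transition law.
The agent can therefore find the blocks first and pool its data afterwards.
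Van Vuren, Sloothaak, Wolf, and Sanders \cite{VSWS} analyzed this strategy and arrived at a cost of finding the blocks that is additive and nearly linear in $n$.

Their proof is long, and it has to be read together with the appendices of Jedra, Lee, Prouti\`ere, and Yun \cite{JLPY}, whose arguments it modifies.
The proof given here uses no lemma from either paper.

\subsection{Summary of results}

\subsubsection{Structural properties}

Write $B_s$ for the block of latent state $s$, $p$ for the latent kernel, and $q$ for the emission kernel.
There are $A$ actions and $K$ episodes of length $H$, and $T_K=KH$.
Every episode starts from a uniform context.
Section~\ref{sec:model} has the full definitions.
We work with the class from \cite{VSWS}, in which $\eta>1$ and $\cI>0$ are fixed while everything else may vary with $n$.

\begin{definition}[$\eta$-Reachability]
A BMDP is $\eta$-reachable if all ratios
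\[
\frac{p(s_2\mid s_1,a)}{p(s_3\mid s_1,a)},\qquad
\frac{p(s_1\mid s_2,a)}{p(s_1\mid s_3,a)},\qquad
\frac{q(x\mid s)}{q(y\mid s)}\quad(x,y\in B_s),\qquad
\frac{|B_{s_1}|}{|B_{s_2}|}
\]
are at most $\eta$, the last of them for large $n$.
\end{definition}

\begin{definition}[$\cI$-Identifiability]
An $\eta$-reachable BMDP is $\cI$-identifiable if, for large $n$, the quantity in \eqref{eq:I} satisfies $I_j(x;\lambda)\ge\cI$ whenever $x\notin B_j$ and $\lambda\in[1/\eta,\eta]$.
\end{definition}

\subsubsection{Regret lower bound}

\begin{theorem}\label{thm:lower}
Let $S=o(n)$, $S/4\in\mathbb N_{\ge2}$, $H\ge2$, and $A\ge2$.
Fix $\eta>1$ and set $\cI=(\eta-1)^2/(1152\,\eta(\eta+1)^2)$.
For every learning algorithm and every $K$, some $\eta$-reachable and $\cI$-identifiable BMDP has
\[
\Reg_K=\Omega\bigl(T_K\wedge(\sqrt{SAT_K}+n)\bigr).
\]
\end{theorem}

When $T_K=\Omega(n\vee A)$, this gives $\Reg_K=\Omega(\sqrt{AT_K}+n)$.
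It therefore contains \cite[Theorem~1.3]{VSWS}, which assumes $A\ge S/2$ and has $(\eta+1)^3$ in place of $(\eta+1)^2$.

\subsubsection{Two-phase algorithm and regret upper bound}

The algorithm of \cite{VSWS} explores uniformly for $\Theta$ steps, clusters the contexts, and then plans optimistically.
Section~\ref{sec:alg} describes it.

\begin{theorem}\label{thm:upper}
Let $A=n^{O(1)}$ and $H=O(n)$, and let the BMDP be $\eta$-reachable and $\cI$-identifiable.
Run the algorithm of Section~\ref{sec:alg} with $\Theta=\omega(nA(S^3\vee\ln n))$.
Then, for every $c>0$,
\[
\Reg_K\le\Theta+O\bigl(H\sqrt{SAT_K\ln(nT_K)}+T_K/n^c\bigr).
\]
\end{theorem}

The bound in \cite[Theorem~1.4]{VSWS} is
\begin{equation}\label{eq:old}
\tilde O\bigl(H\sqrt{SAT_K}+nSH^3+T_K/n^c+\Theta\bigr),
\end{equation}
for the same $\Theta$ and under the further assumptions $T_K=\Omega(H^4S^3A)$ and $SH=O(n)$.
We need neither these assumptions nor the term $nSH^3$.

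Our description of the algorithm differs from the printed one in two places.
\begin{itemize}
\item[(C1)] Before $K$-medians is applied, the incoming and outgoing halves of each row are normalized separately rather than jointly.
\item[(C2)] The sum of reward and bonus is not truncated at $1$.
This untruncated sum is also what appears in the analysis of \cite{VSWS}; see Lemma~5.5 there.
\end{itemize}
Appendix~\ref{app} proves that \eqref{eq:old} fails if either correction is omitted.
The proofs of the two theorems do not use that appendix.

\subsection{Summary of proof techniques}

\subsubsection{Proof of the regret lower bound}

As in \cite{VSWS}, one action per state makes rewarding states more likely.
We tell the latent states apart by explicit Fourier vectors that are orthogonal to the reward, and we hide the blocks by swapping pairs of contexts.
The regret then counts wrong actions exactly.
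No packing lemma is needed, and no reduction to clustering error modulo permutations.

\subsubsection{Proof of the regret upper bound}

Three observations shorten the proof.
First, given the latent path, every second transition is an independent draw.
After Gaussian symmetrization the count matrix has independent entries, and this replaces the discrepancy argument.
Second, at the prescribed sample size every context passes the likelihood test that uses the true parameters.
No set of well-behaved contexts has to be constructed.
Third, after the first phase both the true and the learned model visit each context with probability of order $1/n$.
We can therefore bound the regret inside the learned model.
The product of kernel error and value error, which is the hardest term in the second-phase analysis of \cite{VSWS}, never appears.

Apart from textbook tools, we cite one result: the bound of Bandeira and van Handel \cite{BvH} for Gaussian matrices with independent entries.

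\subsection{Related literature}

\subsubsection{Clustering in block models}

The clustering routine is from \cite{JLPY}.
Its spectral step, and the $K$-medians argument that we use for it, go back to Gao, Ma, Zhang, and Zhou \cite{GMZZ}.
The idea of contracting the error set by means of a spectral norm bound is used in \cite{YP,SPY,JLPY}.

\subsubsection{Norms of transition count matrices}

Sharp bounds were obtained in \cite{SS,JLPY} by the method of Feige and Ofek \cite{FO}, and in \cite{VWS} through universality.
Skipping one step to weaken the dependence also occurs in \cite{JLPY}.
For graphs with independent edges, combining symmetrization with \cite{BvH} is a known shortcut; see \cite[Appendix~A]{HWX}.
We carry it over to Markovian data.

\subsubsection{Regret minimization}

The second phase adapts UCBVI \cite{AOM}.
Our telescoping identity is a form of the performance difference lemma \cite{KL}.
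Applying such identities in the learned model is a standard way to prove optimism \cite{UZS,VSWS}; here we keep the gap terms, and they yield the regret bound as well.
The lower bound combines the bandit argument of \cite{ACFS} with Assouad's hypercube \cite{Assouad}.
For independent contexts, Lu and Zhang \cite{LZ} obtain nearly optimal regret without any separation assumption.
We know of no proof of the two bounds above other than that of \cite{VSWS}.

\section{Model definitions}\label{sec:model}

\subsection*{Elementary notation}

Throughout, $n$ is large.
The constants in $\lesssim$, $\asymp$, $O(\cdot)$, and $\Omega(\cdot)$ depend only on $\eta$, $\cI$, $c$, the constants in the hypotheses, and the approximation factor of $K$-medians.
For a matrix $M$, $\|M\|$ is the spectral norm and $M(X,Y)=\sum_{x\in X,y\in Y}M(x,y)$.
Vectors are summed over sets in the same way.
We often use Pinsker's inequality and the $\chi^2$ bound:
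\[
\tfrac12\|u-v\|_1^2\le\KL(u,v)\le\sum\nolimits_i(u_i-v_i)^2/v_i .
\]

\subsection{Block Markov Decision Processes}

An unknown map $f:[n]\to[S]$ defines the blocks $B_s=f^{-1}(s)$.
Each $q(\cdot\mid s)$ is a distribution on $B_s$, and we abbreviate $q(y)=q(y\mid f(y))$.
Action $a\in[A]$ moves context $x$ to context $y$ with probability
\[
P(y\mid x,a)=p(f(y)\mid f(x),a)\,q(y).
\]
An episode $(x_1,a_1,\dots,a_H,x_{H+1})$ has $x_1$ uniform on $[n]$ and $a_h\sim\pi_h(\cdot\mid x_h)$ for a policy $\pi$.
It earns known rewards $r_h(x_h,a_h)\in[0,1]$ for $h\in[H]$.

Reachability gives $p\asymp1/S$, $|B_s|\asymp n/S$, and $q(y)\asymp S/n$.
Hence, for every policy,
\begin{equation}\label{eq:flat}
P(y\mid x,a)\asymp1/n
\qquad\text{and}\qquad
\Prb_{P,\pi}[x_h=x,a_h=a]\asymp\pi_h(a\mid x)/n .
\end{equation}
The second relation follows from the first alone, because the law of $x_h$ is either uniform or a mixture of rows of $P$.

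\subsection{Episodic learning algorithms and regret}

Let $V_h^\pi(x)$ be the expected reward from step $h$ onwards given $x_h=x$, and let $V_h^*=\max_\pi V_h^\pi$.
With $PV(x,a)=\sum_yP(y\mid x,a)V(y)$, we have $V^*_h=\max_a(r_h+PV^*_{h+1})$ and $V^*_{H+1}=0$.
A learning algorithm chooses the policy $\pi_k$ of episode $k$ from $r$ and the earlier episodes.
Its regret is
\[
\Reg_K=\sum_{k=1}^K\E\bigl[V_1^*(x_{k,1})-V_1^{\pi_k}(x_{k,1})\bigr].
\]

\subsection{The information quantity}

Let $i=f(x)\ne j$.
Move $x$ from $B_i$ to $B_j$, keep $p$, and play uniform actions.
Let $\omega(s,a)$ be the expected fraction of the steps $h\in[H]$ spent at the latent state--action pair $(s,a)$ in this modified model.
It depends only on $p$ and the modified block sizes.
Writing $\mathrm{kl}$ for the divergence between Bernoulli laws, the quantity used in \cite{JLPY,VSWS} is
\begin{equation}\label{eq:I}
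\begin{split}
I_j(x;\lambda)={}&n\sum_{s,a}\omega(s,a)\,\mathrm{kl}\bigl(\lambda q(x)p(j\mid s,a),\,q(x)p(i\mid s,a)\bigr)\\
&+n\lambda q(x)\sum_a\omega(i,a)\,\KL\bigl(p(\cdot\mid j,a),p(\cdot\mid i,a)\bigr).
\end{split}
\end{equation}

\section{Regret lower bound}\label{sec:lower}

\subsection{Proof outline}

Part~1 constructs a family of instances.
Part~2 randomizes the optimal actions and obtains average regret $\gtrsim T_K\wedge\sqrt{SAT_K}$.
Part~3 randomizes the blocks and obtains average regret $\gtrsim T_K\wedge n$.
The largest regret in the family is at least each of these averages, which proves the theorem.

\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection*{Part 1: Constructing the instances}

Put $\kappa=(\eta-1)/(4(\eta+1))$ and $\sigma(s)=(-1)^s$.
Choose distinct $v_1,\dots,v_S\in[-1,1]^S$ among the $2S-4$ vectors
\[
s\mapsto\pm\cos(2\pi ms/S),\qquad s\mapsto\pm\sin(2\pi ms/S),\qquad 1\le m<S/2 .
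\]
They are orthogonal to the constants and to $\sigma$, and $\|v_i-v_j\|_2^2\ge S$ for $i\ne j$.
Take blocks of size $\lfloor n/S\rfloor$ or $\lceil n/S\rceil$, with uniform emissions.
For $0<\varepsilon\le\kappa$ and $a^*\in[A]^S$, set
\begin{equation}\label{eq:hard}
p(s'\mid s,a)=\frac{1+\kappa v_s(s')+\varepsilon\one\{a=a_s^*\}\sigma(s')}{S},
\qquad r_h(x,a)=\frac{1+\sigma(f(x))}2 .
\end{equation}
These BMDPs are $\eta$-reachable, since $|Sp-1|\le2\kappa$ and $S=o(n)$.

For $i\ne j$, the vector $p(\cdot\mid j,a)-p(\cdot\mid i,a)$ has squared $\ell^2$ norm at least $\kappa^2/S$ and $\ell^\infty$ norm at most $3\kappa/S$.
Its $\ell^1$ norm is thus at least $\kappa/3$, so the last divergence in \eqref{eq:I} is at least $\kappa^2/18$.
Moreover, $nq(x)\ge S/2$ and $\sum_a\omega(i,a)\ge1/(2S)$ once $n\ge4S$.
Hence $I_j(x;\lambda)\ge\kappa^2/(72\eta)=\cI$.

Given $(x_h,a_h)$, the next reward has mean $\frac12+\frac\varepsilon2\one\{a_h=a^*_{f(x_h)}\}$.
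Each wrong action before step $H$ therefore costs exactly $\varepsilon/2$, and \eqref{eq:flat} gives
\begin{equation}\label{eq:wrong}
\Reg_K\gtrsim\frac\varepsilon n\sum_{k\le K}\sum_{h<H}\sum_x\E\bigl[1-\pi_{k,h}(a^*_{f(x)}\mid x)\bigr].
\end{equation}
For two BMDPs with the same rewards and with kernels $P$ and $P'$, Pinsker's inequality and the chain rule give
\begin{equation}\label{eq:com}
\bigl|\E\pi_{k,h}(a\mid x)-\E'\pi_{k,h}(a\mid x)\bigr|^2
\le\frac12\sum_{l<k}\sum_{m\le H}\E\,\KL\bigl(P(\cdot\mid x_{l,m},a_{l,m}),P'(\cdot\mid x_{l,m},a_{l,m})\bigr).
\end{equation}

\subsubsection*{Part 2: The cost of learning the transition kernel}

Fix $f$ and draw $a^*$ uniformly.
Fix a state $s$ and condition on the other coordinates of $a^*$.
Let $\E_a$ refer to $a_s^*=a$, and $\E_0$ to the model in which the $\varepsilon$-term at $s$ is deleted.
These two models differ only at the pair $(s,a)$, where the divergence is at most $2\varepsilon^2$.
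Let $n_a$ be the expected number of visits to $(s,a)$ under $\E_0$, so that $\sum_an_a\lesssim T_K/S$.
By \eqref{eq:com} and Cauchy--Schwarz, for $x\in B_s$,
\[
\frac1A\sum_a\E_a\pi_{k,h}(a\mid x)
\le\frac1A+\frac\varepsilon A\sum_a\sqrt{n_a}
\le\frac12+O\Bigl(\varepsilon\sqrt{T_K/(SA)}\Bigr).
\]
This is at most $3/4$ if $\varepsilon$ is a small constant times $1\wedge\sqrt{SA/T_K}$.
By \eqref{eq:wrong}, the average regret is then $\gtrsim\varepsilon T_K\asymp T_K\wedge\sqrt{SAT_K}$.

\subsubsection*{Part 3: The cost of learning the latent structure}

Take $\varepsilon=\kappa$, with $a_s^*=1$ for $s\le S/2$ and $a_s^*=2$ otherwise.
For each $s\le S/2$, match $\lfloor n/S\rfloor$ contexts of $B_s$ with contexts of $B_{s+S/2}$.
This gives at least $n/4$ disjoint pairs.
Swap the two latent states in each pair independently with probability $1/2$.
The block sizes stay the same, and so does $r$, because $S/2$ is even.

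Compare two instances that differ in a single pair $\{x,y\}$.
From a context outside the pair, their transition laws differ only in the entries $x$ and $y$, so the divergence is $O(1/n)$.
From $x$ or $y$ the divergence is $O(1)$, but a step starts there with probability $O(1/n)$.
The right side of \eqref{eq:com} is thus $O((k-1)H/n)$.
It is at most $1/4$ if $(k-1)H\le c_1n$, for a small constant $c_1$.
For such $k$, with $\E$ the instance in which action $1$ is optimal at $x$,
\[
\E[1-\pi_{k,h}(1\mid x)]+\E'[1-\pi_{k,h}(2\mid x)]
\ge1-\E\pi_{k,h}(1\mid x)+\E'\pi_{k,h}(1\mid x)\ge\tfrac12 .
\]
At least $K\wedge(c_1n/H)$ episodes qualify.
Averaging \eqref{eq:wrong} over the swaps gives regret $\gtrsim T_K\wedge n$.
\qed

\section{Algorithm description}\label{sec:alg}

\subsection{Outer loop}

Play uniform actions for $\lfloor\Theta/H\rfloor$ episodes, that is, for $\tau=H\lfloor\Theta/H\rfloor$ steps.
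Compute an estimate $\hat f$ from these data.
In each later episode, act greedily with respect to the Q-values of Section~\ref{sec:Q}.
We write
\[
d=\frac{\tau}{nA}=\omega(S^3\vee\ln n)\qquad\text{and}\qquad D=Ad=\frac\tau n .
\]

\subsection{Latent state estimation}

Let $N_a(x,y)$ count the first-phase transitions from $x$ to $y$ under action $a$.
For any family of matrices $(N_a)_a$, define the incoming and outgoing vectors of a context $x$ by
\[
N_x^-(y,a)=N_a(y,x),\qquad N_x^+(y,a)=N_a(x,y),\qquad N_x=(N_x^-,N_x^+).
\]

\emph{Spectral step.}
Let $R_a$ be the rank-$S$ truncation of the singular value decomposition of $N_a$.
(The trimming step of \cite{JLPY,VSWS} removes $\lfloor ne^{-d\ln d}\rfloor=0$ contexts, so we omit it.)
Following (C1), put
\[
\tilde R_x=\bigl(R_x^-/\|R_x^-\|_1,\ R_x^+/\|R_x^+\|_1\bigr),\qquad\text{with }0/0=0 .
\]
Choose labels $\hat f_0:[n]\to[S]$ and centers $u_1,\dots,u_S$ that minimize, up to a constant factor, the weighted $K$-medians cost \cite[(8)]{GMZZ}
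\begin{equation}\label{eq:kmed}
\sum_x\|R_x\|_1\,\|\tilde R_x-u_{\hat f_0(x)}\|_1 .
\end{equation}

\emph{Improvement step.}
Given the current classes $\hat B_s$, ignoring empty ones, compute
\begin{equation}\label{eq:betahat}
\hat\beta_j^-(s,a)=\frac{N_a(\hat B_s,\hat B_j)}{\sum_{a'}N_{a'}([n],\hat B_j)},
\qquad
\hat\beta_j^+(s,a)=\frac{N_a(\hat B_j,\hat B_s)}{A\,N_a(\hat B_j,[n])}.
\end{equation}
Give each $x$ a label $j$ that maximizes
\[
\Lambda(x,j)=\sum_{\pm,s,a}N_x^\pm(\hat B_s,a)\ln\hat\beta_j^\pm(s,a).
\]
The factor $A$ in \eqref{eq:betahat} is a normalization that does not affect the maximizer.
Starting from $\hat f_0$, perform $\lceil\ln n\rceil$ such rounds and call the result $\hat f$.

\subsection{Q-values routine}\label{sec:Q}

Label the transitions before episode $k$ by $\hat f$.
Let $N_k(s,a)$ count those that leave $s$ under $a$, and let $\hat p_k(\cdot\mid s,a)$ be the empirical law of their next labels.
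Let $N_k^{\rm to}(s)$ count those that enter $s$, and let $\hat q_k(\cdot\mid s)$ be the empirical law of the contexts they enter.
An empirical law without samples is zero.
Set $\hat P_k(y\mid x,a)=\hat p_k(\hat f(y)\mid\hat f(x),a)\,\hat q_k(y\mid\hat f(y))$ and
\begin{equation}\label{eq:bonus}
\hat b_k(s,a)=H\sqrt{\frac{\ln(2HSAT_k^2)}{1\vee N_k(s,a)}}
+\sum_{s'}\hat p_k(s'\mid s,a)\,H\sqrt{\frac{\ln(2HST_k^2)}{1\vee N^{\rm to}_k(s')}} .
\end{equation}
Following (C2), let $\bar Q_H=r_H$, $\bar V_h(x)=\max_a\bar Q_h(x,a)$, and
\[
\bar Q_h(x,a)=r_h(x,a)+\hat b_k(\hat f(x),a)+\hat P_k\bar V_{h+1}(x,a)\qquad(h<H).
\]

\section{Regret analysis}

\subsection{Proof outline}

Part~1 shows that each $N_a$ is within $O(\sqrt d)$ of its mean in spectral norm.
Part~2 deduces that the blocks are recovered exactly.
Part~3 bounds the regret of each later episode by its bonuses, and sums them.

We use three general inequalities.
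\begin{itemize}
\item[(F1)] \emph{Freedman's inequality} \cite{Freedman}.
Suppose that a martingale starts at $0$, has increments bounded by $b$, and has conditional variances summing to at most $v$.
Then its final value exceeds $\sqrt{2vz}+bz$ in absolute value with probability at most $2e^{-z}$.
\item[(F2)] \emph{Gaussian symmetrization} \cite[Chapters~4 and~6]{LT}.
For independent integrable random matrices $E_t$, independent standard Gaussians $\gamma_t$, and convex nondecreasing $\varphi$,
\[
\textstyle\E\varphi\bigl(\|\sum_t(E_t-\E E_t)\|\bigr)\le\E\varphi\bigl(\sqrt{2\pi}\,\|\sum_t\gamma_tE_t\|\bigr).
\]
\item[(F3)] \emph{Gaussian matrices} \cite[Theorem~3.1]{BvH}.
Let the $n\times n$ matrix $G$ have independent centered Gaussian entries.
Suppose that their variances are at most $v_*$ and sum to at most $v$ in each row and each column.
Then $\E\|G\|\le C(\sqrt v+\sqrt{v_*\ln n})$ for a universal $C$.
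By Gaussian concentration, also $\Prb[\|G\|>\E\|G\|+z]\le e^{-z^2/(2v_*)}$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:upper}}

\subsubsection*{Part 1: Concentration of the transition counts}

Number the first-phase transitions consecutively as $\xi_t=(x_t,a_t,y_t)\in\cZ=[n]\times[A]\times[n]$, for $t\le\tau$.
Given $\xi_1,\dots,\xi_{t-2}$, the law of $x_t$ is uniform or a mixture of rows of $P$.
So by \eqref{eq:flat}, the even and the odd subsequence are Markov chains with
\begin{equation}\label{eq:twostep}
\Prb[\xi_t=\xi\mid\xi_1,\dots,\xi_{t-2}]\asymp1/|\cZ|\qquad\text{for all }\xi\in\cZ .
\end{equation}

\begin{lemma}\label{lem:bern}
Let $g_t:\cZ\to[-b,b]$ and $v\ge\sum_t\bar g_t^2$, where $\bar g_t$ is the root mean square of $g_t$ over $\cZ$.
For $z>0$, with probability at least $1-4e^{-z}$,
\[
\Bigl|\sum_t\bigl(g_t(\xi_t)-\E g_t(\xi_t)\bigr)\Bigr|\lesssim\sqrt{vz}+bz .
\]
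\end{lemma}

\begin{proof}
Treat each parity separately, and renumber its terms consecutively.
The upper bound in \eqref{eq:twostep} gives $|\E[g_m(\xi_m)\mid\xi_{m-1}]|\lesssim\bar g_m$.
By the lower bound, each step of the chain contracts the oscillation $\max-\min$ of a function by a constant factor $\rho<1$.
Hence $\phi_t(\xi)=\sum_{m>t}\E[g_m(\xi_m)\mid\xi_t=\xi]$ has oscillation $\lesssim\sum_{m>t}\rho^{m-t}\bar g_m$.

The $t$th increment of the Doob martingale of the sum is $(g_t+\phi_t)(\xi_t)$ minus its conditional mean.
It is $O(b)$, and its conditional variance is $\lesssim\sum_{m\ge t}\rho^{m-t}\bar g_m^2$ by \eqref{eq:twostep} and Cauchy--Schwarz.
These variances sum to $O(v)$, so (F1) applies.
\end{proof}

Let $\nu(x)=H^{-1}\sum_{h\le H}\Prb[x_h=x]$ for an episode with uniform actions.
The mean $M_a=\E N_a$ has rank at most $S$, and
\begin{equation}\label{eq:M}
M_a(x,y)=\frac\tau A\,\nu(x)\,p(f(y)\mid f(x),a)\,q(y)\asymp\frac dn .
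\end{equation}

\begin{proposition}\label{prop:norm}
With probability $1-O(n^{-c})$, we have $\max_a\|N_a-M_a\|\lesssim\sqrt d$.
\end{proposition}

\begin{proof}
Since $A=n^{O(1)}$ and $c$ is arbitrary, we may fix $a$.
Let $\cG$ be generated by the latent states and actions of the first phase.
Given $\cG$, the observed contexts are independent, and each takes every value in its block with probability $\asymp S/n$.
We split the error at $\tilde M=\E[N_a\mid\cG]$.

\emph{The latent path.}
For unit vectors $u$ and $w$, we have $u^\top\tilde Mw=\sum_tg_t(\xi_t)$ with
\[
g_t(\xi_t)=\one\{a_t=a\}\,\E[u(x_t)\mid f(x_t)]\,\E[w(y_t)\mid f(y_t)].
\]
By Jensen's inequality, $\E[u(x_t)\mid f(x_t)=s]^2\lesssim(S/n)\sum_{x\in B_s}u(x)^2$, and likewise for $w$.
So Lemma~\ref{lem:bern} applies with $b\lesssim S/n$ and $v\lesssim\tau/(An^2)=d/n$.
For $z=6n$, it gives $|u^\top(\tilde M-M_a)w|\lesssim\sqrt d+S\lesssim\sqrt d$.
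Take a union bound over $u$ and $w$ in a $\frac14$-net of the sphere with at most $9^n$ points.
This shows that $\|\tilde M-M_a\|\lesssim\sqrt d$ with probability $1-O(e^{-n})$.

\emph{The emissions.}
Fix a parity, and let $J$ be the set of $t$ of that parity with $a_t=a$.
For $t\in J$, let $E_t$ be the matrix with a single $1$ at $(x_t,y_t)$.
These matrices are independent given $\cG$.
It suffices to bound $Z=\sum_{t\in J}(E_t-\E[E_t\mid\cG])$, because $N_a-\tilde M$ is the sum of two such matrices.
Given all the data, $G=\sum_{t\in J}\gamma_tE_t$ has \emph{independent} Gaussian entries, whose variances are the entries of $N'=\sum_{t\in J}E_t$.

By \eqref{eq:twostep}, each row or column sum of $N'$ is stochastically dominated by a binomial variable with mean $O(d)$, and each entry by one with mean $O(d/n)$.
A binomial variable with mean $\mu$ exceeds $m$ with probability at most $(e\mu/m)^m$.
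So, outside an event of probability $O(n^2e^{-d/2})$, all row and column sums are $O(d)$ and all entries are at most $d/\ln n$.
For such data, (F3) gives
\[
\Prb_\gamma\bigl[\|G\|>(C_1+z)\sqrt d\,\bigr]\le n^{-z^2/2}\qquad(z>0)
\]
with a constant $C_1$.
For all data, $\E_\gamma\|G\|\le\E_\gamma\|G\|_F\le\sqrt\tau=\sqrt{nAd}$.
Apply (F2) given $\cG$ with $\varphi(z)=(z/\sqrt d-C_2)_+$, where $C_2$ is a large constant.
Then
\[
\Prb\bigl[\|Z\|>(C_2+1)\sqrt d\,\bigr]\le\E\varphi(\|Z\|)\le\E\varphi(\sqrt{2\pi}\,\|G\|)
\lesssim n^{-c}+\sqrt{nA}\,n^2e^{-d/2}\lesssim n^{-c}.\qedhere
\]
\end{proof}

On the event of Proposition~\ref{prop:norm}, all actions $a$ and all sets $X,Y\subseteq[n]$ satisfy
\begin{equation}\label{eq:mix}
N_a(X,Y)=M_a(X,Y)+O\bigl(\sqrt{d|X||Y|}\bigr),\qquad M_a(X,Y)\asymp d|X||Y|/n .
\end{equation}

\subsubsection*{Part 2: Recovering the latent states}

We may assume $S\ge2$.
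By \eqref{eq:M}, $M_x^\pm=m_x^\pm\theta_{f(x)}^\pm$, where $m_x^\pm\asymp D$ and the $\theta_i^\pm$ are distributions on $[n]\times[A]$.
Summing them over blocks gives distributions $\beta_i^\pm(s,a)=\theta_i^\pm(B_s,a)\asymp1/(SA)$, namely
\[
\beta_i^-(s,a)=\frac{\nu(B_s)\,p(i\mid s,a)}{\zeta_i},\qquad
\beta_i^+(s,a)=\frac{p(s\mid i,a)}A,\qquad
\zeta_i=\sum_{s,a}\nu(B_s)\,p(i\mid s,a).
\]
These are the values of \eqref{eq:betahat} for the means $M_a$ and the true blocks.
Write $\theta_i=(\theta_i^-,\theta_i^+)$ and $\beta_i=(\beta_i^-,\beta_i^+)$.

\begin{lemma}\label{lem:sep}
For $i\ne j$, we have $\|\theta_i-\theta_j\|_1\ge\|\beta_i-\beta_j\|_1\gtrsim1$.
\end{lemma}

\begin{proof}
The first bound is the triangle inequality.
For the second, take $x\in B_i$ and $\lambda=\zeta_i/\zeta_j\in[1/\eta,\eta]$.
The ratios of the arguments of the two divergences in \eqref{eq:I} are then $\beta_j^-/\beta_i^-$ and $\beta_j^+/\beta_i^+$, which are bounded.
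The $\chi^2$ bound and $\omega\lesssim1/(SA)$ give
\[
\cI\le I_j(x;\lambda)\lesssim\frac1{SA}\sum_{\pm,s,a}\Bigl(\frac{\beta_j^\pm(s,a)}{\beta_i^\pm(s,a)}-1\Bigr)^2\lesssim\|\beta_i-\beta_j\|_1 .\qedhere
\]
\end{proof}

For $j\ne f(x)$, consider the log-likelihood ratio with the true parameters,
\[
W(x,j)=\sum_{\pm,s,a}N_x^\pm(B_s,a)\ln\frac{\beta_{f(x)}^\pm(s,a)}{\beta_j^\pm(s,a)} .
\]
Its mean is $\sum_\pm m_x^\pm\KL(\beta_{f(x)}^\pm,\beta_j^\pm)\gtrsim D$, by Pinsker's inequality and Lemma~\ref{lem:sep}.
Both $W(x,j)$ and $\|N_x\|_1$ have the form $\sum_tg(\xi_t)$, where $g=O(1)$ vanishes on transitions that do not involve $x$.
Apply Lemma~\ref{lem:bern} with $v\lesssim D$ and $z=(c+2)\ln n=o(D)$.
With probability $1-O(n^{-c})$,
\begin{equation}\label{eq:oracle}
W(x,j)\gtrsim D\quad\text{and}\quad\|N_x\|_1\lesssim D\qquad\text{for all $x$ and all }j\ne f(x).
\end{equation}
Let $\Omega^f$ be the event that \eqref{eq:oracle} and the bound of Proposition~\ref{prop:norm} both hold.

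\begin{proposition}\label{prop:exact}
On $\Omega^f$, we have $\hat f=f$ up to a permutation of the labels.
\end{proposition}

\begin{proof}
\emph{Spectral step.}
The matrix $R_a-M_a$ has rank at most $2S$, and $\|R_a-M_a\|\le2\|N_a-M_a\|$ because $R_a$ is a best rank-$S$ approximation of $N_a$.
So $\|R_a-M_a\|_F\lesssim\sqrt{Sd}$.
By Cauchy--Schwarz, the row errors $e_x=\|R_x-M_x\|_1$ satisfy $\sum_xe_x\lesssim An\sqrt{Sd}$.

In any norm, $\bigl\|u/\|u\|-w/\|w\|\bigr\|\le2\|u-w\|/\|w\|$.
Hence $\|\tilde R_x-\theta_{f(x)}\|_1\lesssim1\wedge(e_x/D)$.
Since $\|R_x\|_1\lesssim D+e_x$, the labels $f$ with centers $\theta_i$ have cost $\lesssim\sum_xe_x$ in \eqref{eq:kmed}.
The same then holds for the algorithm's choice, and the triangle inequality gives
\[
\sum_x\|R_x\|_1\,\|u_{\hat f_0(x)}-\theta_{f(x)}\|_1\lesssim\sum_xe_x .
\]
Call $x$ bad if $\|u_{\hat f_0(x)}-\theta_{f(x)}\|_1\ge\frac12\min_{i\ne j}\|\theta_i-\theta_j\|_1$, and good otherwise.
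By Lemma~\ref{lem:sep} and $D\lesssim\|R_x\|_1+e_x$, the number of bad contexts is
\[
\lesssim\frac1D\sum_xe_x\lesssim\delta\,\frac nS,\qquad\text{where }\delta=\sqrt{S^3/d}=o(1).
\]
Thus every block contains a good context, and good contexts from different blocks have different labels.
There are only $S$ labels, so after relabeling, $\hat f_0=f$ on all good contexts.

\emph{Improvement step.}
Let $\cE$ and $\cE'$ be the sets of misclassified contexts before and after a round.
Suppose that $|\cE|$ is at most the number of bad contexts.
Each $\hat B_s$ then differs from $B_s$ in $O(\delta n/S)$ contexts.
By \eqref{eq:mix} and $S/\sqrt d\le\delta$, we get $N_a(\hat B_s,\hat B_j)=(1+O(\delta))M_a(B_s,B_j)$.
So $\hat\beta=(1+O(\delta))\beta$ entrywise.
All ratios $\beta_i^\pm/\beta_j^\pm$ are $\asymp1$, and therefore
\[
\Lambda(x,f(x))-\Lambda(x,j)=W(x,j)+O(\delta\|N_x\|_1)+O\Bigl(\sum_{\pm,a}N_x^\pm(\cE,a)\Bigr).
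\]
By \eqref{eq:oracle}, every $x\in\cE'$ must have $\sum_{\pm,a}N_x^\pm(\cE,a)\gtrsim D$.
Summing over $\cE'$ and using \eqref{eq:mix},
\[
D|\cE'|\lesssim\sum_a\bigl(N_a(\cE,\cE')+N_a(\cE',\cE)\bigr)
\lesssim D\,\frac{|\cE||\cE'|}n+D\sqrt{\frac{|\cE||\cE'|}d}.
\]
The first term on the right is $o(D|\cE'|)$.
Hence $|\cE'|\lesssim|\cE|/d$, and so $|\cE'|\le|\cE|/3$.
By induction, at most $n3^{-\ln n}<1$ errors remain at the end.
\end{proof}

\subsubsection*{Part 3: Bounding the regret of the second phase}

\begin{lemma}\label{lem:transfer}
Let $\hat P$ be a transition kernel with $\hat P(y\mid x,a)\asymp1/n$.
Suppose that $b_h\ge|(\hat P-P)V^*_{h+1}|$ pointwise for all $h\in[H]$.
If $\pi$ is optimal for the kernel $\hat P$ and the rewards $r_h+b_h$, then
\[
\E\bigl[V_1^*(x_1)-V_1^\pi(x_1)\bigr]\lesssim\E_{P,\pi}\sum_hb_h(x_h,a_h).
\]
\end{lemma}

\begin{proof}
Put $\Delta_h=V_h^*-r_h-PV_{h+1}^*\ge0$ and $\epsilon_h=(\hat P-P)V_{h+1}^*$.
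Then $r_h=V_h^*-\hat PV_{h+1}^*+\epsilon_h-\Delta_h$.
Evaluate these functions at $(x_h,a_h)$ and telescope under $\hat P$.
For every policy $\pi'$,
\begin{equation}\label{eq:tele}
\E_{\hat P,\pi'}\sum_h(r_h+b_h)-\E V_1^*(x_1)=\E_{\hat P,\pi'}\sum_h(b_h+\epsilon_h-\Delta_h).
\end{equation}
This is nonnegative for a policy that only plays actions with $\Delta_h=0$.
It is then nonnegative for $\pi$, which maximizes the left side.
Therefore
\[
\E_{P,\pi}\sum_h\Delta_h\asymp\E_{\hat P,\pi}\sum_h\Delta_h\le2\,\E_{\hat P,\pi}\sum_hb_h\asymp\E_{P,\pi}\sum_hb_h .
\]
The outer comparisons hold because \eqref{eq:flat} applies to both kernels and $\Delta_h,b_h\ge0$.
The first expression equals $\E[V_1^*(x_1)-V_1^\pi(x_1)]$, by \eqref{eq:tele} with $\hat P=P$ and $b_h=0$.
\end{proof}

From now on, define the counts, estimators, and bonuses of Section~\ref{sec:Q} using the true $f$.
On $\Omega^f$, they agree with the algorithm's up to relabeling.
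On $\Omega^f$, \eqref{eq:mix} also gives, throughout the second phase,
\begin{equation}\label{eq:counts}
N_k(s,a)\gtrsim nd/S\qquad\text{and}\qquad N_k^{\rm to}(s)\gtrsim nD/S .
\end{equation}
Let $\Omega_k$ be the event that $\Omega^f$ holds and that, for all arguments and all $h<H$,
\begin{equation}\label{eq:good}
|\hat p_k-p|\le p/2,\qquad|\hat q_k-q|\le q/2,\qquad
|(\hat P_k-P)V_{h+1}^*(x,a)|\le\hat b_k(f(x),a).
\end{equation}

\begin{lemma}\label{lem:good}
Every second-phase episode $k$ has $\Prb[\Omega_k^{\rm c}]\lesssim n^{-c}+T_k^{-3}$.
\end{lemma}

\begin{proof}
We use the usual stack construction \cite[Section~4.6]{LS}.
Draw in advance an i.i.d.\ sequence from each $p(\cdot\mid s,a)$ and each $q(\cdot\mid s)$, and let the process read the next unused entries.
Then $\hat p_k$ and $\hat q_k$ are empirical laws of initial segments of these sequences.

In a segment of length $m$, an outcome of probability $\alpha$ has relative error above $1/2$ with probability at most $2e^{-m\alpha/12}$.
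For the lengths allowed by \eqref{eq:counts}, $m\alpha\gtrsim(nd/S^2)\wedge D=\omega(\ln n)$.
Summing the geometric series over these $m$ costs a factor $O(1/\alpha)=O(n)$, and there are $n^{O(1)}$ outcomes in total.
So the probability that $\Omega^f$ holds and one of the first two bounds in \eqref{eq:good} fails is $O(n^{-c})$.

For the third bound, write $V=V^*_{h+1}\in[0,H]^n$ and $s=f(x)$.
Then
\[
(\hat P_k-P)V(x,a)=\sum_{s'}(\hat p_k-p)(s'\mid s,a)\,\langle q(\cdot\mid s'),V\rangle
+\sum_{s'}\hat p_k(s'\mid s,a)\,\langle(\hat q_k-q)(\cdot\mid s'),V\rangle .
\]
By Hoeffding's inequality, an average of $m$ i.i.d.\ variables in $[0,H]$ deviates from its mean by more than $H\sqrt{\ell/m}$ with probability at most $2e^{-2\ell}$.
Apply this to the first sum and to each inner product in the second, with $\ell$ equal to the corresponding logarithm in \eqref{eq:bonus}.
A union bound over the sequences, $h$, and $m\le T_k$ leaves a failure probability of at most $T_k^{-3}$.
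\end{proof}

The event $\Omega_k$ is determined before episode $k$.
On it, Lemma~\ref{lem:transfer} applies to $\hat P_k$ and $\pi_k$, with $b_h(x,a)=\hat b_k(f(x),a)$ for $h<H$ and $b_H=0$.
Moreover $\hat p_k\le\frac32p$, so the second term of \eqref{eq:bonus} is at most $\frac32$ times an expectation over the next latent state.
Write $s_{k,h}=f(x_{k,h})$, and let $k$ run over the second phase.
No episode costs more than $H$, so
\begin{align*}
\Reg_K-\Theta\lesssim{}&H\sum_k\Prb[\Omega_k^{\rm c}]\\
&+H\sqrt{\ln(nT_K)}\;\E\Bigl[\one_{\Omega^f}\sum_{k,h}\Bigl(\frac1{\sqrt{N_k(s_{k,h},a_{k,h})}}+\frac1{\sqrt{N_k^{\rm to}(s_{k,h+1})}}\Bigr)\Bigr].
\end{align*}
The first term is $O(T_K/n^c+1)$ by Lemma~\ref{lem:good}.
In the second, each of the $SA+S$ counters $N$ contributes $\sum_k(N_{k+1}-N_k)/\sqrt{N_k}$.
By \eqref{eq:counts}, $N_k\gtrsim n\gtrsim H\ge N_{k+1}-N_k$, so that
\[
\sum_k\frac{N_{k+1}-N_k}{\sqrt{N_k}}\lesssim\sum_k\bigl(\sqrt{N_{k+1}}-\sqrt{N_k}\bigr)\le\sqrt{N_{K+1}} .
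\]
The final counts add up to $2T_K$.
By Cauchy--Schwarz, their square roots add up to $O(\sqrt{SAT_K})$.
This proves Theorem~\ref{thm:upper}.
\qed

\appendix
\section{On the two corrections}\label{app}

\begin{proposition}
Suppose that the $K$-medians problem is solved exactly.
If (C1), (C2), or both are omitted, then \eqref{eq:old} fails for a sequence of BMDPs that satisfies all hypotheses of \cite[Theorem~1.4]{VSWS}.
\end{proposition}

In both examples, $24$ divides $n$, $H=A=2$, $\Theta=\tau=n^4$, $T_K=n^8$, and $c=4$.
The bound \eqref{eq:old} then reads $\tilde O(n^4)$.

\subsection{Joint normalization, with or without truncation}

Suppose that $\tilde R_x=R_x/\|R_x\|_1$.
Take three equal blocks, a small constant $\varepsilon>0$, and
\[
p(\cdot\mid s,a)=\tfrac13\bigl(1+(-1)^{s+a}\varepsilon,\ 1-(-1)^{s+a}\varepsilon,\ 1\bigr)\quad(s=1,2),
\qquad p(\cdot\mid3,a)=\bigl(\tfrac14,\tfrac14,\tfrac12\bigr).
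\]
Let $q$ be uniform on $B_1$ and on $B_2$, and equal to $2/n$ and $4/n$ on the two halves $B'$ and $B''$ of $B_3$.
Let $r_1=0$ and $r_2(x,a)=\one\{x\in B_1\}$.
This BMDP is $2$-reachable, and the second term of \eqref{eq:I} shows that it is identifiable.
Here $\sqrt d=o(d/n)$.
By Proposition~\ref{prop:norm}, with probability $1-o(1)$, both $N_a$ and $R_a$ equal $(1+o(1))M_a$ entrywise.

With uniform actions, $\rho_h(s)=\Prb[f(x_h)=s]$ does not depend on $\varepsilon$, and $\rho_h(1)=\rho_h(2)$.
For $x\in B_s$,
\[
\frac{m_x^+}{m_x^-}=\frac{1/(nq(x))+\rho_2(s)}{\rho_2(s)+\rho_3(s)},
\]
and this ratio differs between $B'$ and $B''$.
So $M_x/\|M_x\|_1$ takes four values, one on each of $B_1$, $B_2$, $B'$, and $B''$.
The first two are $O(\varepsilon)$ apart, and all other distances are bounded below independently of $\varepsilon$.
The optimal cost \eqref{eq:kmed} is thus $O(\varepsilon nD)$, which forces a center within $O(\varepsilon)$ of each of the groups $B_1\cup B_2$, $B'$, and $B''$.
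Every context goes to its nearest center, so these groups are the classes of $\hat f_0$.

The improvement rounds keep $B_1\cup B_2$ as one class.
Indeed, suppose that it is a current class.
The distributions $\alpha_x^\pm(s,a)=\theta_{f(x)}^\pm(\hat B_s,a)$ then depend only on whether $x\in B_3$, because the $\varepsilon$-terms cancel.
Hence $\hat\beta_j^\pm=(1+o(1))\alpha_y^\pm$ for any $y\in\hat B_j$.
For $x\in\hat B_i$ and $y\in\hat B_j$, it follows that
\[
\Lambda(x,i)-\Lambda(x,j)=\sum_\pm m_x^\pm\KL(\alpha_x^\pm,\alpha_y^\pm)+o(D).
\]
This is positive if exactly one of $x$ and $y$ lies in $B_3$, since they then enter $B_3$ with the different probabilities $1/2$ and $1/3$.
So no context moves into or out of the class $B_1\cup B_2$.

As $r_1=0$, the algorithm uses the same first-step policy on $B_1$ and $B_2$.
Their optimal actions differ, with a gap of $2\varepsilon/3$.
The regret is therefore $\Omega(\varepsilon T_K)=\Omega(n^8)$.

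\subsection{Truncation, with separate normalization}

Suppose that $r_h+\hat b_k$ is replaced by $1\wedge(r_h+\hat b_k)$.
Take the kernel \eqref{eq:hard} with $S=8$, $a_s^*=2$ for all $s$, and $\varepsilon=\tau^{-1/2}$.
Use the rewards
\[
r_1=1,\qquad r_2(x,a)=\tfrac14\bigl(1+\sigma(f(x))\bigr)+\tfrac12\one\{a=1\}.
\]
The truncation now erases the bonus.
On $\Omega^f$, the second phase always plays action $1$ at step $2$.
At step $1$, it plays the action with the larger empirical mean of $\sigma$ at the next state.

Let $U_m^a$ be the average of $\sigma$ over the first $m$ entries of the sequence drawn from $p(\cdot\mid1,a)$ in Lemma~\ref{lem:good}.
Its mean is $0$ for $a=1$ and $\varepsilon$ for $a=2$.
On $\Omega^f$, the first phase reads between $c_2\tau$ and $\tau$ entries of each of these two sequences, for a constant $c_2>0$.
With $\lambda=\sqrt{2/c_2}$, consider the independent events
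\[
\{U_m^1>-\lambda\varepsilon\text{ for all }m\ge c_2\tau\}
\qquad\text{and}\qquad
\{U_m^2<-\lambda\varepsilon\text{ for all }c_2\tau\le m\le\tau\}.
\]
The first has probability at least $1/2$, by Doob's maximal inequality for the reverse martingale $U_m^1$.
By Donsker's theorem, the probability of the second is asymptotically at least the probability that a standard Brownian motion stays below $-(\lambda+1)t$ for $t\in[c_2,1]$, which is positive.

So both events and $\Omega^f$ occur together with probability bounded away from zero.
Action $2$ is then never played again in state $1$, and each later episode has expected regret at least $\varepsilon/32$.
The regret is $\Omega(\varepsilon T_K)=\Omega(n^6)$.
\qed

\end{document}
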